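\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{upgreek}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\EL}{\mathrm{EL}}
\newcommand{\Tp}{T_{n,\mathrm{prof}}}

\title{A Least-Squares Proof of Profile Equivalence for Empirical-Likelihood Betting with Adaptive Human Auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When annotations by large language models (LLMs) are corrected through adaptively chosen human audits, one can build a confidence sequence for the mean human label by betting on a learned combination of estimating equations.
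Gao, Hu, Liu and Zhou proved that the empirical likelihood of this single combination agrees to first order with the profile empirical likelihood of the whole system, and that the mixture $e$-process does so after a $\log n$ correction.
We give a short, self-contained proof of their theorem under the same hypotheses.
The main tool is a two-sided bound on an empirical likelihood ratio, read off from one least-squares regression.
The same bound controls the maximum over the parameter.
As a result, the proof needs no convex-hull argument, no Lagrange multiplier equation, no expansion uniform in the parameter, and no analysis of the maximum empirical likelihood estimator.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An LLM can label a large corpus cheaply, but its labels may differ systematically from those of a person.
A small number of randomized human audits removes this bias from an estimated mean \citep{angelopoulos2023}, and the audits can be directed to the instances where they help most \citep{zrnic2024}.
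\citet{gao2026} combine the audited labels with auxiliary moments computed from LLM outputs.
They project the resulting vector onto a direction learned from the past and bet on the projection.
Their main result, Theorem~4.6 of their paper, says that this sequential procedure reproduces, to first order, the profile empirical-likelihood statistic computed from the full sample.

Two optimizations stand in the way of a proof.
First, each empirical likelihood ratio is a maximum over weights, and the optimal weights are known only through a nonlinear equation.
Second, the profile statistic maximizes again, over the candidate mean.
The original proof locates the solutions of both problems and then expands the objective around them.

In this article, we prove the theorem without locating either solution.
Only the optimal values enter the statement, and explicit weights determine these values accurately enough.

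\subsection{Related Works}

The usual quadratic approximation to an empirical likelihood ratio goes back to \citet{owen1990}; see \citet{hjort2009} for a general version.
One checks that zero is interior to a convex hull, bounds the Lagrange multiplier, and linearizes its equation.
\citet[Lemma~5.2]{peng2013} turn these steps into a deterministic inequality, which is the closest earlier result to our Proposition~\ref{prop:sandwich}.
Their lemma also describes the multiplier, whereas ours bypasses it and takes only a few lines.
The weights we use are the Euclidean likelihood weights \citep{owen1991,bonnal2004}, familiar in survey sampling as regression calibration weights \citep{deville1992}.
Our upper bound is weak duality, in the arithmetic--geometric mean form that \citet{gao2026} also use.

Profile empirical likelihood for general estimating equations is treated by expanding around the estimator \citep{qin1994} or by a locally uniform quadratic approximation \citep{peng2018}.
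\citet{gao2026} follow the second route, and theirs is the only earlier proof of their theorem that we know.
Auxiliary constraints that do not involve the parameter are a classical special case \citep{owen1991}.
For them, the estimator can be computed by fitting weights to the auxiliary constraints and then solving the remaining equation, as \citet[Remark~1]{wang2025} point out in prediction-powered inference.
We use this observation as a proof device, with least-squares weights in place of the optimal ones.

The wealth of a constant bet is the dual likelihood of \citet{mykland1995}, and this link between betting and empirical likelihood is discussed by \citet{waudbysmith2024} and \citet{wang2026}.
Evaluating a mixture of such wealths by Laplace's method is standard \citep{cover1991}.
Our use of concavity to extend a local estimate to the tails is also a familiar device \citep{hjort1993}.

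\subsection{Contributions}

We prove both assertions of Theorem~4.6 of \citet{gao2026}, restated below as Theorem~\ref{thm:main}, with three simplifications.
First, one elementary inequality gives the quadratic approximation for both the vector and the scalar empirical likelihood, and shows that their constraints are feasible.
It replaces their convex-hull and duality lemmas (their Lemmas~A.3 and~A.9) and their two multiplier expansions.
Second, we trap the maximized likelihood between two quantities that involve only the auxiliary moments.
This removes the need for their uniform expansion, their localization of the estimator, and their profile Wilks theorem (their Lemmas~A.4 and~A.5 and Theorem~4.1).
Third, we expand the log-wealth at zero, so the mixture is evaluated without reference to the best bet.

The probabilistic input is a set of first- and second-moment estimates, which follow from orthogonality of martingale differences.
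For these we keep the argument of \citet{gao2026}, and we give it in full in Lemma~\ref{lem:moments}.
No result from their paper or from empirical-likelihood theory is assumed.

\subsection{Organization}

Section~\ref{sec:setup} defines the statistics to be compared.
Section~\ref{sec:method} presents the least-squares bounds and the treatment of profiling.
Section~\ref{sec:theory} states the conditions and the theorem, and Section~\ref{sec:conclusion} discusses the scope of the argument.
The appendix contains the proofs.

\section{Problem Formulation}
\label{sec:setup}

We work in the model of \citet{gao2026}.
At time $t$, the analyst sees $Z_t$, which consists of an instance and its LLM judgments.
The human label $Y_t\in[0,1]$ is revealed if $R_t=\1\{U_t\le\pi_t\}$ equals one, where $U_t$ is uniform on $(0,1)$.
Starting from initial information $\mathcal F_0$, put $\mathcal F_t=\sigma(\mathcal F_{t-1},Z_t,R_t,R_tY_t)$.
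The audit probability $\pi_t$ and an auxiliary vector $h_t\in\R^r$ are measurable with respect to $\sigma(\mathcal F_{t-1},Z_t)$.
The target $\mu_0=\E[Y_t]$ lies in an interval $\Theta$, and the estimating equations are
\[
A_t(\mu)=\frac{R_t}{\pi_t}(Y_t-\mu),\qquad
B_t=\Bigl(\frac{R_t}{\pi_t}-1\Bigr)h_t,\qquad
G_t(\mu)=\begin{pmatrix}A_t(\mu)\\B_t\end{pmatrix}.
\]
We abbreviate $G_t=G_t(\mu_0)$.
Under Condition~\ref{cond:basic} below, $\|G_t(\mu)\|\le C_G$ for a constant $C_G$, all $t$, and all $\mu\in\Theta$.

Given vectors $g_1,\ldots,g_n\in\R^d$, call a probability vector $p$ \emph{feasible for $g$} if $\sum_tp_tg_t=0$.
Here and below, unmarked sums and products over $t$ run from $1$ to $n$.
Define
\[
\EL_n(g)=\max\Bigl\{\prod_t np_t:\ p\text{ is feasible for }g\Bigr\},
\]
with value zero if no $p$ is feasible.
The empirical likelihood ratio and the profile statistic are
\[
\mathcal R_n(\mu)=\EL_n(G(\mu)),\qquad
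\Tp(\mu_0)=-2\log\frac{\mathcal R_n(\mu_0)}{\sup_{\mu\in\Theta}\mathcal R_n(\mu)}.
\]
\citet{gao2026} write the denominator as $\mathcal R_n(\widehat\mu_n)$, where $\widehat\mu_n$ is a maximizer.

The theorem concerns the betting procedure at $\mu_0$, so we define it only there.
Let $e_1$ be the first coordinate vector of $\R^{r+1}$.
Fix $C_a>0$ and positive numbers $\varepsilon_t\downarrow0$.
Set $\widehat a_0=-\min\{1,C_a\}e_1$ and, for $t\ge1$,
\begin{equation}
\widehat\Omega_t=\varepsilon_tI+\frac1t\sum_{s\le t}G_sG_s^\top,\qquad
\widetilde a_t=\frac{-\widehat\Omega_t^{-1}e_1}{(e_1^\top\widehat\Omega_t^{-1}e_1)^{1/2}},\qquad
\widehat a_t=\widetilde a_t\min\Bigl\{1,\frac{C_a}{\|\widetilde a_t\|}\Bigr\}.
\label{eq:direction}
\end{equation}
The projected score $S_t=\widehat a_{t-1}^\top G_t$ satisfies $|S_t|\le C_S=C_aC_G$.
For $\eta\in(0,1)$ and a fixed probability measure $\varpi$ on $I_\eta=[-\eta/C_S,\eta/C_S]$, the scalar empirical likelihood ratio and the mixture $e$-process are
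\[
\widetilde{\mathcal R}_n(\mu_0)=\EL_n(S),\qquad
E_n(\mu_0)=\int_{I_\eta}\prod_t(1+\beta S_t)\,\varpi(d\beta).
\]
The problem is to compare these two quantities with $\Tp(\mu_0)$.

\section{Methodology}
\label{sec:method}

We first bound $\EL_n(g)$ for arbitrary vectors.
We then explain why the same bounds apply to $\sup_{\mu\in\Theta}\mathcal R_n(\mu)$.

\subsection{Least-Squares Bounds for Empirical Likelihood}

For $g_1,\ldots,g_n\in\R^d$, write
\[
\xi_n(g)=\frac1{\sqrt n}\sum_tg_t,\qquad
\Sigma_n(g)=\frac1n\sum_tg_tg_t^\top .
\]
When $\Sigma_n(g)$ is invertible, define
\begin{equation}
u_t=\frac1{\sqrt n}\,\xi_n(g)^\top\Sigma_n(g)^{-1}g_t,\qquad
Q=\xi_n(g)^\top\Sigma_n(g)^{-1}\xi_n(g),\qquad
\delta=\max_{t\le n}|u_t|.
\label{eq:fit}
\end{equation}
The $u_t$ are the fitted values in the least-squares regression of the constant $1$ on $g_t$.
The residuals $1-u_t$ are orthogonal to the regressors, so after normalization they serve as feasible weights and give a lower bound.
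The numbers $1+u_t$ have mean one under every feasible weighting and give an upper bound.

\begin{proposition}
\label{prop:sandwich}
If $\Sigma_n(g)$ is invertible and $\delta\le1/2$, then the weights $w_t=(1-u_t)/(n-Q)$ are positive and feasible for $g$, and
\begin{equation}
-\frac Q2-\delta Q\ \le\ \log\prod_tnw_t\ \le\ \log\EL_n(g)\ \le\ -\frac Q2+\delta Q .
\label{eq:sandwich}
\end{equation}
\end{proposition}

The proposition is deterministic, so dependence among the $g_t$ plays no role in it.
In the asymptotic statements that follow, each quantity is asserted to be defined and finite with probability tending to one.

\begin{corollary}
\label{cor:quadratic}
Let $g_1,g_2,\ldots$ be random vectors in $\R^d$ bounded by a constant.
Suppose that $\xi_n(g)=O_p(1)$ and $\Sigma_n(g)\xrightarrow{p}M$ for a fixed positive definite matrix $M$.
Then $\delta=O_p(n^{-1/2})$, and each of $-2\log\EL_n(g)$ and $-2\log\prod_tnw_t$ equals
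\[
\xi_n(g)^\top M^{-1}\xi_n(g)+o_p(1).
\]
\end{corollary}

\subsection{Profiling by Dropping One Equation}

Let $w$ be feasible for $B$, and suppose that the scalar equation $\sum_tw_tA_t(\mu)=0$ has a root in $\Theta$.
Then
\begin{equation}
\prod_tnw_t\ \le\ \sup_{\mu\in\Theta}\mathcal R_n(\mu)\ \le\ \EL_n(B).
\label{eq:drop}
\end{equation}
The first inequality holds because $w$ is feasible for $G(\mu)$ at the root.
The second holds because weights feasible for any $G(\mu)$ are feasible for $B$.
If $w$ is the least-squares weight vector for $B$, Corollary~\ref{cor:quadratic} gives the two ends of \eqref{eq:drop} the same expansion.
The maximization over $\mu$ thus reduces to checking that one affine function changes sign on $\Theta$.

\section{Theoretical Justification}
\label{sec:theory}

The following assumptions are Conditions~4.1 and~4.2 of \citet{gao2026}, whose measurability requirements were included in Section~\ref{sec:setup}.

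\begin{condition}
\label{cond:basic}
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item The sequence $(Z_t,Y_t)_{t\ge1}$ is i.i.d., $Y_t\in[0,1]$, and $\mu_0=\E[Y_t]$ is an interior point of the compact interval $\Theta\subseteq[0,1]$.
\item The sequence $(U_t)_{t\ge1}$ is i.i.d.\ uniform on $(0,1)$. This sequence, the sequence in \textup{(a)}, and $\mathcal F_0$ are mutually independent.
\item For a constant $\underline\pi>0$, almost surely $\pi_t\in[\underline\pi,1]$ for all $t$.
\item For a constant $C_h$, almost surely $\|h_t\|\le C_h$ for all $t$, and $r$ is fixed.
\end{enumerate}
\end{condition}

\begin{condition}
\label{cond:cov}
The averages $n^{-1}\sum_t\E[G_tG_t^\top\mid\mathcal F_{t-1}]$ converge in probability to a nonrandom positive definite matrix $\Omega$.
\end{condition}

Let $\Omega_B$ be the lower right $r\times r$ block of $\Omega$, and let $a^*=-\Omega^{-1}e_1/(e_1^\top\Omega^{-1}e_1)^{1/2}$ be the direction estimated in \eqref{eq:direction}.

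\begin{theorem}[{\citealp[Theorem~4.6]{gao2026}}]
\label{thm:main}
Under Conditions~\ref{cond:basic} and~\ref{cond:cov}, if $C_a>\|a^*\|$, then
\begin{equation}
-2\log\widetilde{\mathcal R}_n(\mu_0)=\Tp(\mu_0)+o_p(1).
\label{eq:main-el}
\end{equation}
Assume further that $\varpi$ has a density $\varphi$ that is continuous at zero, with $\varphi(0)>0$.
Then, with $C_{\mathrm{prof}}=2\log\varphi(0)+\log(2\uppi)$,
\begin{equation}
2\log E_n(\mu_0)+\log n-C_{\mathrm{prof}}=\Tp(\mu_0)+o_p(1).
\label{eq:main-mixture}
\end{equation}
\end{theorem}

We show that all three statistics equal $\xi_n(S)^2+o_p(1)$.
For the scalar ratio, this is Corollary~\ref{cor:quadratic} applied to $S$.
For the profile statistic, it is the same corollary applied to $G$ and to $B$, followed by a subtraction.
For the mixture, it is a Gaussian integral.

\begin{remark}
As in the original theorem, no rate is assumed in Condition~\ref{cond:cov}, for $\varepsilon_t$, or for the learned direction.
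The density $\varphi$ may be unbounded or discontinuous away from zero.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have derived the profile equivalence theorem of \citet{gao2026} from least squares, the arithmetic--geometric mean inequality, and a second-order expansion of the logarithm.
Adaptive auditing enters only through Lemma~\ref{lem:moments}.

Proposition~\ref{prop:sandwich} applies to any moment constraints and may shorten other empirical-likelihood arguments.
The bound \eqref{eq:drop} is more special: it uses that the parameter appears in just one equation, which can be solved for it.
When the parameter enters more equations than it has coordinates, this shortcut is not available.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

We use the following consequence of the power series of the logarithm:
\begin{equation}
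\bigl|\log(1+z)-z+z^2/2\bigr|\le|z|^3,\qquad |z|\le1/2.
\label{eq:taylor}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:sandwich}}

\begin{proof}
Substituting the definitions \eqref{eq:fit} gives
\[
\sum_tu_tg_t=\sum_tg_t,\qquad \sum_tu_t=\sum_tu_t^2=Q .
\]
The positive numbers $1-u_t$ therefore sum to $n-Q$, and $w$ is feasible for $g$.
This proves the middle inequality in \eqref{eq:sandwich}.
Since $\sum_t|u_t|^3\le\delta Q$ and $-n\log(1-Q/n)\ge Q$, the bound \eqref{eq:taylor} yields
\[
\log\prod_tnw_t=\sum_t\log(1-u_t)-n\log\Bigl(1-\frac Qn\Bigr)\ge\Bigl(-Q-\frac Q2-\delta Q\Bigr)+Q,
\]
which is the first inequality.

If $p$ is feasible, then $\sum_tp_tu_t=0$, because $u_t$ is linear in $g_t$.
The nonnegative numbers $np_t(1+u_t)$ thus have arithmetic mean one, so their product is at most one.
By \eqref{eq:taylor} again,
\[
\log\EL_n(g)\le-\sum_t\log(1+u_t)\le-Q+\frac Q2+\delta Q .\qedhere
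\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:quadratic}}

\begin{proof}
With probability tending to one $\Sigma_n(g)$ is invertible, and $\Sigma_n(g)^{-1}\xrightarrow{p}M^{-1}$.
Hence \eqref{eq:fit} gives $\delta=O_p(n^{-1/2})$ and $Q=\xi_n(g)^\top M^{-1}\xi_n(g)+o_p(1)=O_p(1)$.
So \eqref{eq:sandwich} holds with probability tending to one, and $\delta Q=o_p(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The next lemma collects the moment estimates.
Its proof follows Sections~A.1, A.2 and~A.10 of \citet{gao2026}.

\begin{lemma}
\label{lem:moments}
Under Conditions~\ref{cond:basic} and~\ref{cond:cov}, with $C_a>\|a^*\|$:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\xi_n(G)=O_p(1)$, $\Sigma_n(G)\xrightarrow{p}\Omega$, and $n^{-1}\sum_tA_t(\mu)\xrightarrow{p}\mu_0-\mu$ for each $\mu\in\Theta$;
\item $\xi_n(S)=(a^*)^\top\xi_n(G)+o_p(1)$ and $\Sigma_n(S)\xrightarrow{p}1$.
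\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
By induction, $\mathcal F_{t-1}\subseteq\sigma(\mathcal F_0,(Z_s,Y_s,U_s)_{s<t})$, so $\mathcal F_{t-1}$, $(Z_t,Y_t)$ and $U_t$ are independent.
Thus $\E[R_t/\pi_t\mid\mathcal F_{t-1},Z_t,Y_t]=1$, and the bounded $\mathcal F_t$-measurable vector $G_t(\mu)$ satisfies $\E[G_t(\mu)\mid\mathcal F_{t-1}]=(\mu_0-\mu)e_1$.
By orthogonality, a sum of $n$ uniformly bounded martingale differences has second moment $O(n)$ and is $O_p(\sqrt n)$.
Apply this to the entries of $G_t(\mu)-(\mu_0-\mu)e_1$ and of $G_tG_t^\top-\E[G_tG_t^\top\mid\mathcal F_{t-1}]$.
Together with Condition~\ref{cond:cov}, this gives (i).

By (i), $\widehat\Omega_t\xrightarrow{p}\Omega$.
The maps in \eqref{eq:direction} are continuous and $C_a>\|a^*\|$, so $\widehat a_t\xrightarrow{p}a^*$.
The variables $d_t=S_t-(a^*)^\top G_t=(\widehat a_{t-1}-a^*)^\top G_t$ are therefore uniformly bounded martingale differences that tend to zero in probability.
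Hence $\E[d_t^2]\to0$, and
\[
\E[\xi_n(d)^2]=\E[\Sigma_n(d)]=\frac1n\sum_t\E[d_t^2]\to0 .
\]
So $\xi_n(d)=o_p(1)$, which is the first part of (ii).
By the triangle inequality in $\R^n$, $\Sigma_n(S)^{1/2}$ differs by at most $\Sigma_n(d)^{1/2}=o_p(1)$ from $\{(a^*)^\top\Sigma_n(G)a^*\}^{1/2}$, which tends in probability to $\{(a^*)^\top\Omega a^*\}^{1/2}=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\zeta_n=\xi_n(S)$ and $v_n=\Sigma_n(S)$.
By Lemma~\ref{lem:moments}, $\zeta_n=O_p(1)$, $v_n\xrightarrow{p}1$, and Corollary~\ref{cor:quadratic} applies to $G$, $B$ and $S$ with $M=\Omega$, $\Omega_B$ and $1$, respectively.
In particular,
\begin{equation}
-2\log\widetilde{\mathcal R}_n(\mu_0)=\zeta_n^2+o_p(1).
\label{eq:scalar}
\end{equation}

\emph{The profile statistic.}
Let $u_t$, $\delta$ and $w_t$ be the least-squares quantities for $g=B$.
Since $\delta=o_p(1)$ and $|A_t(\mu)|\le C_G$, Lemma~\ref{lem:moments}(i) gives
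\[
\frac1n\sum_t(1-u_t)A_t(\mu)\xrightarrow{p}\mu_0-\mu
\]
at each of the two endpoints of $\Theta$.
The two limits have opposite signs, and the left side is affine in $\mu$.
With probability tending to one, $\sum_tw_tA_t(\mu)=0$ therefore has a root in $\Theta$, and \eqref{eq:drop} holds.
Applying Corollary~\ref{cor:quadratic} to $\mathcal R_n(\mu_0)=\EL_n(G)$ and to both ends of \eqref{eq:drop}, we obtain
\begin{equation}
\Tp(\mu_0)=\xi_n(G)^\top\Omega^{-1}\xi_n(G)-\xi_n(B)^\top\Omega_B^{-1}\xi_n(B)+o_p(1).
\label{eq:difference}
\end{equation}
Let $H$ be the identity matrix of order $r+1$ with its first row replaced by $(a^*)^\top$.
Because $\Omega a^*$ is a multiple of $e_1$ and $(a^*)^\top\Omega a^*=1$, we have $H\Omega H^\top=\operatorname{diag}(1,\Omega_B)$.
So $H$ is invertible and $\Omega^{-1}=H^\top\operatorname{diag}(1,\Omega_B^{-1})H$.
The difference of quadratic forms in \eqref{eq:difference} is thus $\{(a^*)^\top\xi_n(G)\}^2$, and Lemma~\ref{lem:moments}(ii) gives
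\begin{equation}
\Tp(\mu_0)=\zeta_n^2+o_p(1).
\label{eq:profile}
\end{equation}
Equations \eqref{eq:scalar} and \eqref{eq:profile} prove \eqref{eq:main-el}.

\emph{The mixture.}
For $x=\sqrt n\,\beta$ with $\beta\in I_\eta$, let $\ell_n(x)=\sum_t\log(1+xS_t/\sqrt n)$, and put $k_n=n^{1/10}$.
For large $n$, \eqref{eq:taylor} gives
\begin{equation}
\sup_{|x|\le k_n}\bigl|\ell_n(x)-x\zeta_n+v_nx^2/2\bigr|\le C_S^3k_n^3/\sqrt n\to0 .
\label{eq:window}
\end{equation}
In particular $\ell_n(\pm k_n)/k_n^2\xrightarrow{p}-1/2$, so $\ell_n(\pm k_n)\le-k_n^2/4$ with probability tending to one.
Since $\ell_n$ is concave and $\ell_n(0)=0$, the same bound then holds wherever $|x|\ge k_n$.
As $\varpi$ has total mass one, this region contributes at most $\sqrt n\,e^{-k_n^2/4}\to0$ to $\sqrt n\,E_n(\mu_0)$.
On $|x|\le k_n$, we use \eqref{eq:window} and the uniform convergence $\varphi(x/\sqrt n)\to\varphi(0)$.
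Completing the square gives
\[
\sqrt n\,E_n(\mu_0)=\{\varphi(0)+o(1)\}\,e^{\zeta_n^2/(2v_n)}\int_{-k_n}^{k_n}e^{-v_n(x-\zeta_n/v_n)^2/2}\,dx+o_p(1).
\]
The integral tends in probability to $\sqrt{2\uppi}$, because $v_n\xrightarrow{p}1$, $\zeta_n=O_p(1)$ and $k_n\to\infty$.
The exponential factor in front of it is at least one, so the additive error is also a relative error of order $o_p(1)$.
Taking logarithms,
\[
2\log E_n(\mu_0)+\log n-C_{\mathrm{prof}}=\zeta_n^2/v_n+o_p(1)=\zeta_n^2+o_p(1).
\]
With \eqref{eq:profile}, this proves \eqref{eq:main-mixture}.
\end{proof}

\end{document}
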